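# A critical leverage for the unified CCA and F matrix model: the largest eigenvalue without a fourth moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z=\Sigma^{1/2}X$, where $X$ is $p\times N$ with i.i.d. standardized entries distributed as $\xi$. Let $\Omega=(ZP_2Z^T)^{-1}ZP_1Z^T$, where $P_1,P_2$ are mutually orthogonal projections. When $\xi$ has all moments, the largest eigenvalue of $\Omega$ has the same Tracy–Widom limit for every design $(P_1,P_2)$. We show that for heavier tails the design decides the outcome, through an explicit critical leverage $h_*$.

With $2+\epsilon$ moments we determine the first-order behaviour of the largest eigenvalue for every design. If $t^{8/3}\mathbb P(|\xi|>t)\to0$, we prove a Tracy–Widom law below the critical leverage, with an explicit correction to the centring. Suppose that the smallest sets of observations with joint leverage above $h_*$ have size $k$ and are plentiful. Then outliers are absent if and only if $t^{2+2/k}\mathbb P(|\xi|>t)\to0$. For $k\le3$ we also obtain a necessary and sufficient condition for the normal-theory Tracy–Widom law. The sharp tail exponents $4$, $10/3$, $3$ and $8/3$ all occur in one-way MANOVA.

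## 1 Introduction

Classical multivariate tests are now often applied when the dimension is comparable to the sample size. Their null distributions must then come from random matrix theory. Roy's largest root is a leading example. Johnstone [14] proved its Tracy–Widom limit for Gaussian data. Han, Pan and Yang [12] removed normality for the model
$$\Omega=(ZU_2U_2^TZ^T)^{-1}ZU_1U_1^TZ^T,\qquad Z=\Sigma^{1/2}X,\tag{1.1}$$
where $U_1,U_2$ are isometries with $U_1^TU_2=0$. This model covers canonical correlation analysis (CCA), multivariate analysis of variance (MANOVA) and linear hypotheses in regression. Their theorem allows any design, but requires all moments.

One might expect the weakest assumption to be $t^4\mathbb P(|\xi|>t)\to0$. This condition is necessary and sufficient for Wigner matrices [15] and sample covariance matrices [8]. Yang [20] proved that it suffices for CCA between two samples with independent coordinates.

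However, the eigenvalues of $\Omega$ depend only on the row space of $X$. A huge entry in column $\mu$ essentially places the coordinate vector $e_\mu$ in that space, and the effect depends on the leverage of observation $\mu$. In fixed dimension, Box and Watson [4] observed that the robustness of the $F$ test depends on the regressors. We ask the corresponding high-dimensional question: for which pairs of a design and an error law is Roy's test valid?

First, we show that the large entries act at first order through one effective leverage, which creates an outlier when it exceeds $h_*$. Secondly, below $h_*$ we prove a Tracy–Widom law that does not even require a third moment. Its centring is expressed through the $R^2$ of a univariate regression. Thirdly, we deduce necessary and sufficient tail conditions in terms of the hat matrix.

Related phenomena are known for models without a design. Bao, Lee and Xu [2] found a transition at tail index $8/3$ for the smallest eigenvalue of a sample covariance matrix. Hwang, Lee and Schnelli [13] found a fourth-cumulant edge shift for sparse covariance matrices. Diaconu [7] showed that large Wigner entries act as spikes in the sense of [1]. Li, Lin, Liu, Xie and Zhao [16] obtained a staircase of tail conditions for sample correlation matrices. The recent papers [6, 21] treat covariance matrices under concentration of quadratic forms. We know of no earlier result in which the moment threshold for (1.1) is determined by the design.

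Section 2 states the main results. Sections 3 and 4 apply them to CCA, regression and MANOVA. Section 5 outlines the argument and collects tools, and Sections 6–10 contain the proofs.

## 2 Main results on $\Omega$

Let $P_j=U_jU_j^T$ have rank $n_j$, and put
$$P=P_1+P_2,\qquad n=n_1+n_2,\qquad a=n_1/n,\qquad y=p/n.$$
The design is deterministic. Designs independent of $X$ are covered by conditioning.

**Condition 1.** The entries of the $p\times N$ matrix $X$ are i.i.d. copies of a fixed real variable $\xi$. It has mean zero, variance one and a finite moment of some order greater than two. Moreover, $\min\{p,n_1,n_2-p\}\ge\tau N$ for a fixed $\tau>0$.

If $\lambda_1$ is the largest eigenvalue of $\Omega$, set
$$\gamma_1=\gamma_1(X)=\frac{\lambda_1}{1+\lambda_1}=\max_{v\neq0}\frac{v^TXP_1X^Tv}{v^TXPX^Tv},$$
with $\gamma_1=1$ if $XPX^T$ is singular. Define
$$\Gamma(w)=w+y\frac{w(1-w)}{w-a},\qquad h_*=a+\sqrt{\frac{a(1-a)y}{1-y}}.$$
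On $(a,1]$ the function $\Gamma$ is strictly convex, and $\Gamma(1)=1$. Its minimizer is $h_*$, which we call the *critical leverage*. Its minimum is the usual upper edge $\gamma_+$. This edge and the usual scale $\sigma$ are
$$\gamma_+=\Big(\sqrt{a(1-y)}+\sqrt{y(1-a)}\Big)^2,\qquad \sigma^3=\frac{\gamma_+^2(1-\gamma_+)^2}{\sqrt{ay(1-a)(1-y)}}.$$
The normal-theory limit is
$$\sigma^{-1}n^{2/3}(\gamma_1-\gamma_+)\Rightarrow F_1,\tag{2.1}$$
where $F_1$ is the type-1 Tracy–Widom law.

Let $B$ be obtained from $X$ by setting to zero all entries of modulus at most $\sqrt N/\log N$. The *effective leverage* is
$$\hat h=\max_{v\ne0}\frac{v^T(n_1I+BP_1B^T)v}{v^T(nI+BPB^T)v}.$$

**Theorem 2.1.** *Under Condition 1, for every design,*
$$\gamma_1-\Gamma\big(\max\{\hat h,h_*\}\big)\to0\quad\text{in probability}.$$

Write $\mathrm{Tail}(\alpha)$ for the condition $t^\alpha\mathbb P(|\xi|>t)\to0$. For one row $\mathbf x$ of $X$, let $r=\mathbf x^TP_1\mathbf x/\mathbf x^TP\mathbf x$, with $r=a$ if the denominator vanishes. For fixed $\epsilon>0$ define
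$$\delta_N=\frac{(\gamma_+-h_*)^2}{h_*-a}\;\mathbb E\,\frac{r-a}{\max\{h_*-r,\epsilon/2\}}.$$

**Theorem 2.2.** *Assume Condition 1 and $\mathrm{Tail}(8/3)$. For every design and all fixed $\epsilon>0$ and $t\in\mathbb R$,*
$$\mathbb P\Big(\sigma^{-1}n^{2/3}(\gamma_1-\gamma_+-\delta_N)\le t,\ \hat h\le h_*-\epsilon\Big)-F_1(t)\,\mathbb P\big(\hat h\le h_*-\epsilon\big)\to0.$$

**Remark 1.** If $B$ has a single nonzero entry $b$, in column $\mu$, then
$$\hat h=\max\Big\{a,\ \frac{n_1+b^2(P_1)_{\mu\mu}}{n+b^2P_{\mu\mu}}\Big\}.$$
When $(P_1)_{\mu\mu}\le h_*P_{\mu\mu}$, no value of $b$ creates an outlier.

**Remark 2.** We assume neither symmetry nor a density for $\xi$, and no incoherence of the design. We do not determine the fluctuations when $\hat h-h_*\to0$ or when $\mathrm{Tail}(8/3)$ fails.

## 3 The unified matrix in CCA and multivariate regression

In this section $P=I-N^{-1}\mathbf 1\mathbf 1^T$, and $P_1$ projects onto the row space of a centred data matrix. Then $\gamma_1$ is the largest squared sample canonical correlation between that matrix and $Z$. It is also Roy's statistic for the hypothesis that all regression slopes vanish. We let $N$ run through an increasing sequence with bounded consecutive ratios.

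The *joint leverage* of a set $S$ of observations is $h(S)=\|(P_1)_{S\times S}\|$. The variance of the individual leverages is
$$\Delta_N=\frac1N\sum_\mu\Big((P_1)_{\mu\mu}-\frac{n_1}N\Big)^2.$$

**Definition.** The design has *order* $k\ge1$ if, for some $c>0$ and all large $N$:

- (a) $h(S)\le h_*-c$ whenever $|S|<k$;
- (b) at least $cN$ disjoint sets of size $k$ satisfy $h(S)\ge h_*+c$.

**Theorem 3.1.** *Assume Condition 1. Let the design have order $k$, and take $\epsilon$ sufficiently small in the definition of $\delta_N$.*

1. *$\gamma_1-\gamma_+\to0$ in probability if and only if $\mathrm{Tail}(2+2/k)$ holds.*
2. *For $k\le3$, $\sigma^{-1}n^{2/3}(\gamma_1-\gamma_+-\delta_N)\Rightarrow F_1$ if and only if $\mathrm{Tail}(2+2/k)$ holds.*
3. *For $k\le3$, the normal-theory limit (2.1) holds if and only if $\mathrm{Tail}(2+2/k)$ holds and*
$$\Delta_NN^{5/3}\,\mathbb E\min\{1,\xi^4/N^2\}\to0.\tag{3.1}$$

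*If we assume only Condition 1, $\mathrm{Tail}(8/3)$ and (a) with $k=3$, then the limit in part 2 holds, and (2.1) is equivalent to (3.1).*

Call a design *balanced* if $\Delta_N=O(N^{-1/3})$, and *unbalanced* if $\liminf\Delta_N>0$. For balanced designs, $\mathrm{Tail}(8/3)$ implies (3.1). For unbalanced designs, (3.1) is equivalent to $\mathrm{Tail}(10/3)$. Thus (2.1) holds exactly under $\mathrm{Tail}(\alpha)$, with $\alpha$ as follows.

| Order | Balanced | Unbalanced |
|---|---|---|
| 1 | does not occur | $4$ |
| 2 | $3$ | $10/3$ |
| 3 | $8/3$ | $10/3$ |

## 4 The unified matrix in MANOVA

Consider $g$ groups $\mathcal G_1,\dots,\mathcal G_g$ with a common mean and error matrix $\Sigma^{1/2}X$. Let $P_1$ and $P_2$ be the between-group and within-group projections. For sets of bounded size,
$$h(S)=\max_j\frac{|S\cap\mathcal G_j|}{|\mathcal G_j|}+O(N^{-1}).$$

**Corollary 1.** *Assume Condition 1. Suppose that all groups have a fixed size $\ell\ge2$, that $p/N\to y_0$, and that $\theta=\sqrt{(\ell-1)y_0/(1-y_0)}$ is not an integer. Then the design is balanced and has order $\lfloor\theta\rfloor+2$. In particular, (2.1) is equivalent to $\mathrm{Tail}(3)$ if $y_0<1/\ell$, and to $\mathrm{Tail}(8/3)$ if $1/\ell<y_0<4/(\ell+3)$.*

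This follows from Theorem 3.1 because $\ell h_*\to1+\theta$. The first change of exponent occurs when the dimension passes the number of groups.

For an unbalanced example, put half of the observations in groups of two and half in groups of six. The design has order one if $y_0<1/9$, and order two if $1/9<y_0<2/3$. The sharp exponents are $4$ and $10/3$ respectively. In the second range, take Student errors with between $3$ and $10/3$ degrees of freedom. There are no outliers, but $N^{2/3}\delta_N\to\infty$ by (10.1). The normal-theory test then rejects a true hypothesis with probability tending to one.

## 5 Appendix: outline of the proof and tools

### 5.1 Outline

Put $T_\gamma=\gamma P-P_1$. For $0<\gamma<1$, the event $\gamma_1<\gamma$ is the event that $XT_\gamma X^T$ is positive definite. To an indefinite matrix $T$ we attach a *capacity*. This is approximately the number of Gaussian rows that can be added before positivity is lost.

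We divide the rows into $o(N)$ heavy rows and the remaining light rows. Eliminating the heavy rows replaces $T_\gamma$ by a Schur complement. The light rows still have too much kurtosis to be compared with standard Gaussian rows, so we compare them with Gaussian rows of a slightly different covariance. Finally we compute the capacity used by both kinds of rows to accuracy $o(N^{1/3})$.

The local law moves the spectral parameter whenever a row is added. This is a discrete form of the method of characteristics [19], and is also related to the barrier method [3]. The comparison follows the Green function strategy of [9], with whole vectors replaced as in [17].

The constants $c,C>0$ may depend on fixed parameters. Matrix inequalities refer to quadratic forms, and $\|A\|_{\max}=\max|A_{\mu\nu}|$. An event holds *with high probability* if its complement has probability $O(N^{-D})$ for every $D$. We write $U\prec V$ if, for every $\omega>0$, $|U|\le N^\omega V$ with high probability.

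### 5.2 Capacity and Schur complements

For real symmetric $T$ let
$$R_T(s)=T(I+sT)^{-1},\qquad f_T(s)=s\operatorname{tr}R_T(s).$$
Then $f_T'=\operatorname{tr}R_T-s\operatorname{tr}R_T^2$ and $f_T''=-2\operatorname{tr}T^2(I+sT)^{-3}$.

Call $T$ *regular* if $\|T\|\le C$ and some $s_T\in[c,C]$ satisfies
$$I+s_TT\ge c,\qquad f_T'(s_T)=0,\qquad f_T(s_T)\ge cN.$$
In that case $-f_T''\asymp N$ near $s_T$. The capacity and its fluctuation scale are
$$\mathfrak c(T)=f_T(s_T),\qquad \varsigma(T)=\big(s_T^2|f_T''(s_T)|/2\big)^{1/3}.$$

With $w=\gamma-s\gamma(1-\gamma)$, direct calculation gives
$$R_{T_\gamma}(s)=\frac{\gamma(1-\gamma)}{w(1-w)}T_w,\qquad f_{T_\gamma}(s)-p=\frac{n(w-a)}{w(1-w)}\big(\gamma-\Gamma(w)\big).\tag{5.1}$$
Also $\Gamma''(h_*)=2(1-y)/(h_*-a)$ and $(1-y)(\gamma_+-h_*)^2=y\gamma_+(1-\gamma_+)$. Hence, if $\gamma-\gamma_+\to0$, then $T_\gamma$ is regular and
$$\mathfrak c(T_\gamma)-p=\frac{p(\gamma-\gamma_+)}{\gamma_+-h_*}+O\big(N(\gamma-\gamma_+)^2\big),\qquad \varsigma(T_\gamma)\sim\frac{p\sigma n^{-2/3}}{\gamma_+-h_*}.\tag{5.2}$$

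For a set $J$ of rows write $T[J]=T-TX_J^T(X_JTX_J^T)^{-1}X_JT$. We set $\gamma_1(X_\emptyset)=0$.

**Lemma 1.** *Let $\epsilon\le w\le\gamma\le1-\epsilon$, let $s$ correspond to $w$ in (5.1), and put $T=T_\gamma$. If $\gamma_1(X_J)\le w-\epsilon$, then*
$$\|T[J]\|\le C,\qquad I+sT[J]\ge c,\qquad R_{T[J]}(s')=R_T(s')[J]\quad(0\le s'\le s).$$
*Moreover, $\gamma_1<\gamma$ if and only if $X_{J^c}T[J]X_{J^c}^T>0$.*

*Proof.* For $w'\in[w,\gamma]$ we have $X_JT_{w'}X_J^T\ge\epsilon X_JPX_J^T>0$, so $\|T_{w'}[J]\|\le1+1/\epsilon$. Thus $M(s')=R_T(s')[J]$ is bounded on $[0,s]$. Differentiation gives $M'=-M^2$. Hence $M=R_{T[J]}$, and this function has no pole on $[0,s]$. The matrix $(I+sT[J])^{-1}=I-sM(s)$ is therefore positive and bounded. The last claim is Schur's criterion. ∎

### 5.3 Light and heavy rows

Choose $\alpha\in(2,3)$ with $\mathbb P(|\xi|>t)\le Ct^{-\alpha}$, and let $K=N^\beta$ with $1/\alpha<\beta<1/2$. Let $\xi'$ be $\xi$ conditioned on $|\xi|\le K$. Then $|\mathbb E\xi'|\le CK/N$.

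We remove this mean by rejection sampling. Let $\xi^\circ$ have density
$$1-\frac{\mathbb E\xi'}{\operatorname{Cov}(\operatorname{sgn}\xi',\xi')}\big(\operatorname{sgn}(\cdot)-\mathbb E\operatorname{sgn}\xi'\big)$$
with respect to the law of $\xi'$. It has mean zero and variance $1+o(1)$. Its law is at most twice that of $\xi$, and $\mathbb E|\xi^\circ|^j\le C_jK^j/N$ for $j\ge3$.

Let $L$ be the corresponding likelihood ratio for $N$ independent coordinates. Hoeffding's inequality gives $L-1\prec K/\sqrt N$ under both laws. Put $\pi_0=(K/\sqrt N)^{1/2}$ and take independent uniform variables $u_i$ on $[0,1]$. Row $\mathbf x_i$ is *light* if
$$\max_\mu|X_{i\mu}|\le K\quad\text{and}\quad u_i\le(1-\pi_0)L(\mathbf x_i).$$
Otherwise it is *heavy*. Let $H$ be the set of heavy rows.

Given $H$ and $X_H$, the light rows have i.i.d. entries $\xi^\circ$, up to a total variation error smaller than every power of $N$. We ignore this error. We standardize light rows when convenient, since this does not change $\gamma_1$.

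For a standardized light row $\mathbf x$ and deterministic $b$ and $A=A^T$,
$$b^T\mathbf x\prec|b|+K|b|_\infty,\qquad \mathbf x^TA\mathbf x-\operatorname{tr}A\prec\|A\|_F+K\max_\mu|Ae_\mu|+K^2\|A\|_{\max}.\tag{5.3}$$
The linear form and the diagonal part follow from Bernstein's inequality. For the off-diagonal part, decouple and apply the scalar and Hilbert-space Bernstein inequalities. Gaussian rows also satisfy (5.3).

**Lemma 2.** *With probability tending to one, $|H|\le N^{1-c}$ and $X_HPX_H^T\ge n/2$. Moreover,*
$$\hat h=\max\{a,\gamma_1(X_H)\}+o_P(1).$$
*Raising the threshold in the definition of $B$ to any $o(\sqrt N)$ changes $\hat h$ by $o_P(1)$.*

*Proof.* Let $H'$ consist of the rows that have an entry of modulus above $K$ or have $u_i>1-2\pi_0$. Recall that $N\mathbb P(|\xi|>K)\le N^{-c}$. With probability tending to one, $H\subset H'$, $|H'|\le N^{1-c}$, and every row and column has at most $C$ entries of modulus above $K$.

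Condition on these entries and on the $u_i$. Filling their positions with fresh copies of $\xi'$, we can write
$$X_{H'}=B_{H'}+Y+E.$$
Here $Y$ has i.i.d. entries $\xi'-\mathbb E\xi'$, and $\|E\|\le CK+C\sqrt N/\log N$.

For a fixed matrix $M$ with at most $N^{1-c}$ columns, the matrix Bernstein inequality gives
$$\mathbb E\|YM\|\le C(N^{(1-c)/2}+K)\|M\|\log N,\qquad \mathbb E\|Y\|\le C\sqrt N\log N.$$
Let $S\in\{P_1,P\}$. The off-diagonal part of $YSY^T$ is four times the average of the blocks $Y_JSY_{J^c}^T$ over subsets $J$. Its norm is therefore $o_P(N)$. By (5.3), the diagonal entries are uniformly $\operatorname{tr}S+o_P(N)$.

Put $Q=nI+B_{H'}PB_{H'}^T$. Apply the first Bernstein bound to $M=SB_{H'}^TQ^{-1/2}$, which has norm at most one. Altogether,
$$\big\|Q^{-1/2}\big(X_{H'}SX_{H'}^T-(\operatorname{tr}S)I-B_{H'}SB_{H'}^T\big)Q^{-1/2}\big\|=o_P(1).$$
Restrict the quadratic forms to $H$, which contains every nonzero row of $B$. This gives the first assertions, since zero rows of $B$ contribute the value $a$ to $\hat h$. Raising the threshold changes $B$ by $o(\sqrt N)$ in norm, which gives the last one. ∎

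### 5.4 Positivity for Gaussian and light rows

We use three published results.

**Gordon [11].** Let $\mathcal C$ be a closed subset of the unit sphere in $\mathbb R^N$ with Gaussian width at most $\sqrt{N-q}-c\sqrt N$. A uniform $q$-dimensional subspace misses $\mathcal C$ with probability at least $1-Ce^{-c'N}$.

**Brailovskaya and van Handel [5].** Let $M=M_0+\sum M_i$ be a $d\times d$ symmetric matrix, with $M_0$ deterministic and the $M_i$ independent and centred. Let $M^G$ be Gaussian with the same mean and covariance. With probability at least $1-de^{-t}$, their spectra are within Hausdorff distance
$$C\big(v_*t^{1/2}+b^{1/3}v^{2/3}t^{2/3}+bt\big).$$
Here $\|M_i\|\le b$, $v^2=\|\sum\mathbb EM_i^2\|$ and $v_*^2=\sup_{|u|=|u'|=1}\sum\mathbb E(u^TM_iu')^2$.

**Fan and Johnstone [10].** Let $Y$ be a $q\times N$ standard Gaussian matrix with $q\asymp N$, and let $T$ be symmetric with $\|T\|\le C$. Suppose that $z_0(s)=(f_T(s)-q)/(qs)$ has a local maximum at $s_0$. Assume $|s_0|\le C$, $|z_0''(s_0)|\ge c$, and $|s_0+1/t|\ge c$ for every nonzero eigenvalue $t$ of $T$. For small fixed $\delta$, let $\lambda$ be the smallest eigenvalue of $YTY^T/q$ within $\delta$ of $z_0(s_0)$. Then
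$$\big(2q^2/|z_0''(s_0)|\big)^{1/3}\big(z_0(s_0)-\lambda\big)\Rightarrow F_1.$$

**Lemma 3.** *Let $Y$ be $q\times N$ with $q\asymp N$, and let $\|T\|\le C$.*

1. *Suppose that $0\le s\le C$, $I+sT\ge c$ and $f_T(s)\ge q+cN$. If the rows of $Y$ are Gaussian or light, then $YTY^T>0$ with high probability.*
2. *If $Y$ is Gaussian, $T$ is regular and $|\mathfrak c(T)-q|\le CN^{1/3}$, then*
$$\mathbb P(YTY^T>0)=F_1\big((\mathfrak c(T)-q)/\varsigma(T)\big)+o(1).$$

*Proof.* Unit vectors with $u^TTu\le0$ satisfy $u^T(I+sT)u\le1$. The squared Gaussian width of this set is thus at most $\operatorname{tr}(I+sT)^{-1}=N-f_T(s)$. Gordon's theorem proves part 1 for Gaussian rows. Applying it to $T-c'I$ gives $YTY^T\ge c'YY^T\ge c''N$.

For light rows, set $\operatorname{sgn}0=1$ and consider
$$\begin{pmatrix}-uI&Y|T|^{1/2}/\sqrt N\\ |T|^{1/2}Y^T/\sqrt N&\operatorname{sgn}T\end{pmatrix},\qquad 0\le u\le N^3.$$
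This matrix is singular exactly when $-u$ is an eigenvalue of $YTY^T/N$. In the Gaussian case its inverse is uniformly bounded with high probability. Apply [5] with $v\le C$, $v_*\le C/\sqrt N$, $b\le CK/\sqrt N$ and $t=\log^2N$, on a grid of $u$ with mesh $1/N$. This proves part 1.

In part 2, $z_0$ has a local maximum at $s_T+O(N^{-2/3})$. Its value there is $(\mathfrak c(T)-q)/(qs_T)+O(N^{-4/3})$, and $z_0''\sim f_T''(s_T)/(qs_T)$. Part 1, applied to $T+\delta'I$ with small $\delta'$, excludes eigenvalues below $-\delta/2$. The claim follows from [10]. ∎

### 5.5 Adding one row

Let $C_0$ be symmetric on a subspace $\mathcal V_0$. Let $C_k$ be its compression to $\mathcal V_k=\mathcal V_{k-1}\cap\mathbf y_k^\perp$. Extend $G_k(z)=(C_k-z)^{-1}$ by zero on $\mathcal V_k^\perp$.

Suppose that $z_k-z_{k-1}=\zeta$, and abbreviate $G_k=G_k(z_k)$ and $R=G_{k-1}(z_k)$. If $\mathbf y_k^TR\mathbf y_k\ne0$, then Schur's formula and the resolvent identity give
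$$G_k-G_{k-1}=R\Big(\zeta I-\zeta^2G_{k-1}-\frac{\mathbf y_k\mathbf y_k^T}{\mathbf y_k^TR\mathbf y_k}\Big)R.\tag{5.4}$$

## 6 Proof of Theorem 2.1

Condition on $H$ and $X_H$. Put $h=\gamma_1(X_H)$ and $q=p-|H|$. By Lemma 2 we may replace $\hat h$ by $h$ and assume $|H|\le N^{1-c}$.

*Upper bound.* Suppose that $w\ge\max\{h_*,h+\epsilon\}$ and $\gamma=\Gamma(w)+\epsilon\le1-\epsilon$. By (5.1), $f_{T_\gamma}(s)\ge p+cN$. By Lemma 1, replacing $T_\gamma$ by $T_\gamma[H]$ changes $R_T(s)$ by a bounded matrix of rank $o(N)$. Lemma 3(1) then gives $\gamma_1<\gamma$ with high probability. If there is no such $w$, use $\gamma_1\le1$. Letting $\epsilon\downarrow0$ proves the upper bound.

*Lower bound.* We may assume that $a,y,h$ converge. If $h\to1$, use $\gamma_1\ge h$.

Otherwise let $C_0$ be the compression of $P_2$ to $\operatorname{ran}P\cap\ker X_H$, and add the light rows as in Section 5.5. On $\operatorname{ran}P$ we have $(P_2-\gamma)^{-1}=T_\gamma/(\gamma(1-\gamma))$. If $XP$ has full rank, the eigenvalues of $C_q$ in $(0,1)$ are therefore the roots of $\det XT_\gamma X^T$ in $(0,1)$. The same holds for $C_0$ and $X_H$. If $XP$ does not have full rank, there is nothing to prove.

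Choose a unit eigenvector $u$ of $C_0$ with eigenvalue $h_0$. Take $h_0=h$ if $\lim h>\lim h_*$, and $h_0=1$ otherwise.

Fix $w$ with large imaginary part. Put $m=(w-a)/(w(1-w))$ and $z_k=w+k/(nm)$. Then $\operatorname{Im}z_k\ge1$ and $z_q=\Gamma(w)+o(1)$. The error $\varepsilon_k=n^{-1}\operatorname{tr}G_k-m$ satisfies $\varepsilon_0=o(1)$.

As long as $|\varepsilon_{k-1}|\le|m|/2$, (5.3) shows that the denominator in (5.4) equals $\operatorname{tr}R+O(N^{1-c})$ with high probability. On this event the increments of $\varepsilon_k$ and $u^TG_ku$ have conditional means $O((|\varepsilon_{k-1}|+N^{-c})/N)$ and second moments $O(K^2/N^2)$. Doob's and Gronwall's inequalities give
$$u^TG_q(z_q)u-(h_0-w)^{-1}\to0\quad\text{in probability}.$$

The spectral measure of $C_q$ at $u$ thus converges to a measure with Stieltjes transform $(h_0-w(z))^{-1}$. Here $w(z)$ is the branch of $\Gamma^{-1}$ with $w(\infty)=\infty$. This transform has a branch point at $\gamma_+$, and a pole at $\Gamma(h_0)$ if $h_0>h_*$. Both points belong to the support of the limit. Hence $C_q$ has an eigenvalue within $o_P(1)$ of $\Gamma(\max\{h,h_*\})$. ∎

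## 7 Local law for light rows

In Sections 7–9 assume $\mathrm{Tail}(8/3)$, and take
$$K=N^{0.38},\qquad \phi=K^2/N=N^{-0.24}.$$
The cumulants of a standardized light entry satisfy
$$\kappa_3^2\le CN\phi^3,\qquad |\kappa_4|\le CN\phi^2,\qquad |\kappa_6|\le CN^2\phi^3.$$

### 7.1 The effective covariance

For symmetric $A,A',A''$, the second and third joint cumulants of the associated quadratic forms are
$$2\operatorname{tr}AA'+\kappa_4\sum_\mu A_{\mu\mu}A'_{\mu\mu}\tag{7.1}$$
and
$$\begin{aligned}&8\operatorname{tr}AA'A''+4\kappa_4\sum_{\rm cyc}\sum_\mu A_{\mu\mu}(A'A'')_{\mu\mu}+\kappa_6\sum_\mu A_{\mu\mu}A'_{\mu\mu}A''_{\mu\mu}\\&\quad+\kappa_3^2\sum_{\mu,\nu}\Big(4A_{\mu\nu}A'_{\mu\nu}A''_{\mu\nu}+2\sum_{\rm cyc}A_{\mu\mu}A'_{\mu\n\nu}A''_{\nu\nu}\Big).\end{aligned}\tag{7.2}$$

Define the diagonal matrix
$$W(R)=I-\kappa_4\frac{\operatorname{diag}R}{\operatorname{tr}R}+\kappa_4\frac{\sum_\mu R_{\mu\mu}^2}{(\operatorname{tr}R)^2}I.$$
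It satisfies $\operatorname{tr}(W(R)-I)R=0$.

**Lemma 4.** *Let $R$ be complex symmetric, with $\|R\|_{\max}\le C$, $|\operatorname{tr}R|\ge cN$ and $\max_\mu|Re_\mu|^2\le CN\phi^2$. Then $\Theta=\mathbf x^TR\mathbf x/\operatorname{tr}R-1$ satisfies $\Theta\prec\phi$. With $\chi=1_{|\Theta|\le1/2}$,*
$$\Big\|\operatorname{tr}R\;\mathbb E\frac{\chi\,\mathbf x\mathbf x^T}{\mathbf x^TR\mathbf x}-W(R)\Big\|\prec\phi^3+\frac{\|R\|}N+\frac{\|R\|_F^2}{N^2}.$$

*Proof.* The first claim is (5.3). Expand $(1+\Theta)^{-1}=1-\Theta+\Theta^2+O(|\Theta|^3)$. By (7.1),
$$\mathbb E\,\mathbf x\mathbf x^T\Theta=\frac{2R+\kappa_4\operatorname{diag}R}{\operatorname{tr}R},\qquad \mathbb E\Theta^2=\frac{2\operatorname{tr}R^2+\kappa_4\sum_\mu R_{\mu\mu}^2}{(\operatorname{tr}R)^2}.$$

To bound $\mathbb E(\mathbf x\mathbf x^T-I)\Theta^2$, use (7.2) with $A'=A''=R$ and $A$ of trace norm one. The first term is $O(\|R\|^2)$. The sums multiplying $\kappa_4$, $\kappa_6$ and $\kappa_3^2$ are $O(N\phi^2+\|R\|)$, $O(1)$ and $O(N)$ respectively. Divide by $N^2$ and use $\|R\|\le CN\phi$. ∎

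The next result is proved in the rest of this section and in Section 8.

**Proposition 7.1.** *Let $T$ be regular, $W=W(R_T(s_T))$ and $\widetilde T=W^{1/2}TW^{1/2}$. If $Y$ has $q$ light rows and $|\mathfrak c(\widetilde T)-q|\le CN^{1/3}$, then*
$$\mathbb P(YTY^T>0)=F_1\big((\mathfrak c(\widetilde T)-q)/\varsigma(\widetilde T)\big)+o(1).$$

Since $\|W-I\|\le C\phi^2$, the matrix $\widetilde T$ is regular. Moreover, $R_*=R_{\widetilde T}(s_{\widetilde T})$ is within $C\phi^2$ of $R_T(s_T)$ in norm. By monotonicity we may add to $\widetilde T$ an arbitrarily small multiple of $I$, of either sign. We thus assume it invertible.

A *hybrid* is a matrix with independent rows $\mathbf y$, each either standard Gaussian or distributed as $W^{-1/2}\mathbf x$. We must compare the probabilities of $Y\widetilde TY^T>0$ for the two pure cases.

Fix a sufficiently small $\omega>0$ and put
$$\psi=N^{-1/3+\omega},\qquad \Lambda=N^\omega\phi.$$
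Suppose that $R$ satisfies the hypotheses of Lemma 4 and $\|R-R_*\|_{\max}\le C\Lambda$. For $R^W=W^{-1/2}RW^{-1/2}$, the identity $\operatorname{tr}(W-I)R_T(s_T)=0$ gives
$$\operatorname{tr}R^W=\operatorname{tr}R+O(N\phi^2\Lambda).$$
Also $\|W(R^W)-W\|\le C\phi^2\Lambda$. Hence both types of rows satisfy
$$\Big\|\mathbb E\frac{\chi\,\mathbf y\mathbf y^T}{\mathbf y^TR\mathbf y}-\frac I{\operatorname{tr}R}\Big\|\prec\frac1N\Big(\phi^2\Lambda+\frac{\|R\|}N+\frac{\|R\|_F^2}{N^2}\Big).\tag{7.3}$$

### 7.2 The local law

Apply Section 5.5 with $\mathcal V_0=\mathbb R^N$ and $C_0=\widetilde T^{-1}$.

**Lemma 5.** *There is a deterministic $z_q$ with $|z_q|\asymp\operatorname{Im}z_q\asymp\psi^2$ such that the following holds with high probability, uniformly over hybrids. The rows are linearly independent, and*
$$\|G_q(z_q)-R_*\|_{\max}\le C\Lambda,\qquad |\operatorname{tr}(G_q(z_q)-R_*)|\le CN\psi.$$

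*Proof.* Put
$$z_0=-s_{\widetilde T}+(1+i)\psi,\qquad m=N^{-1}\operatorname{tr}G_0(z_0),\qquad z_k=z_0+\frac k{Nm}.$$
Then $\|G_0-R_*\|\le C\psi$, $|m|\asymp1$ and $\operatorname{Im}m\asymp\psi$. Taylor expansion gives
$$Nmz_q=q-f_{\widetilde T}(-z_0)=q-\mathfrak c(\widetilde T)+i|f''_{\widetilde T}(s_{\widetilde T})|\psi^2+O(N\psi^3),$$
which proves the claim about $z_q$. The numbers $\eta_k=\operatorname{Im}z_k$ decrease in steps of $d=\operatorname{Im}m/(N|m|^2)\asymp\psi/N$.

Let $\varepsilon_k=N^{-1}\operatorname{tr}G_k-m$. Stop at the first failure of
$$|\varepsilon_k|\le\frac{N^\omega}{N\eta_k},\qquad \|G_k-G_0\|_{\max}\le\Lambda,\tag{7.4}$$
or at the first step with $\chi=0$. Up to that step, $R=G_{k-1}(z_k)$ satisfies $|R-G_{k-1}|\le C\operatorname{Im}G_{k-1}/(N\eta_k)$. Combining this with the Ward identity $RR^*=\operatorname{Im}R/\eta_k$, we obtain
$$\begin{gathered}\|R-R_*\|_{\max}\le C\Lambda,\qquad N^{-1}\operatorname{tr}R=m+\varepsilon_{k-1}+O\big(\psi/(N\eta_k)\big),\\ |Re_\mu|^2\le\frac{C\Lambda}{\eta_k}\le N\phi^2,\qquad \|R\|_F^2=\big(1+O(N^{-2\omega})\big)\frac{N\operatorname{Im}m}{\eta_k}.\end{gathered}$$
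Thus $\chi=1$ with high probability, and we insert $\chi$ in (5.4). Since $\phi^2\Lambda\le1/(N\psi)$, (7.3) shows that the conditional mean of the increment is
$$R\Big(\frac{\varepsilon_{k-1}}{m\operatorname{tr}R}I+E_k\Big)R,\qquad \|E_k\|\prec\frac1{N^2\eta_k}.\tag{7.5}$$

*Entries.* The total drift of an entry is
$$\prec\Lambda N^\omega\sum_k(N\eta_k)^{-2}\le C\Lambda N^{-2\omega}.$$
By (5.3), the martingale increments are $\prec(\Lambda/\eta_k+K^2)/N\le C\phi$. Furthermore,
$$\sum_\nu|R_{\mu\nu}|^4\le C(1+\Lambda^3/\eta_k)\le C.$$
The conditional variances are therefore at most $CN^{-2}(\Lambda^2/\eta_k^2+N\phi^2)$, and their sum is $O(\phi^2)$. Freedman's inequality gives $\|G_k-G_0\|_{\max}\prec\phi$.

*Trace.* The martingale increments of $\varepsilon_k$ are bounded by $2/(N\eta_k)$, because $|\mathbf y^TR^2\mathbf y|\le\operatorname{Im}(\mathbf y^TR\mathbf y)/\eta_k$. Apply (7.1) to the numerator and denominator of $\mathbf y^TR^2\mathbf y/\mathbf y^TR\mathbf y$. The conditional variance is at most
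$$\frac C{N^4}\Big(\frac{N\psi}{\eta_k^3}+N\phi^2\frac{\Lambda N\psi}{\eta_k^2}+\phi^2\frac{N^2\psi^2}{\eta_k^2}\Big)\le\frac{Cd}{N^2\eta_k^3}.$$
Here we used $N\phi^2\Lambda\psi\le1$ and $\eta_k\le\psi\le\Lambda$. The martingale at time $k$ is thus $\prec1/(N\eta_k)$. The accumulated contribution of the $E_j$ obeys the same bound.

The remaining drift in (7.5) is $\beta_k\varepsilon_{k-1}$, where $|\beta_k|\le(1+CN^{-2\omega})d/\eta_k$. Since $1+d/\eta_l=\eta_{l-1}/\eta_l$,
$$\prod_{j<l\le k}(1+|\beta_l|)\le C\eta_j/\eta_k.$$
Gronwall's inequality, together with $\sum_jd/\eta_j\le C\log N$, gives $\varepsilon_k\prec1/(N\eta_k)$.

Both estimates improve (7.4). With high probability the process is never stopped. ∎

## 8 Universality for light rows

We now prove Proposition 7.1. Let $\nu$ be the number of negative eigenvalues of $\widetilde T$, and let $c_1\le c_2\le\cdots$ be the eigenvalues of $C_q$. Regularity gives $N-q>\nu$.

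The spaces $\ker Y$ and $\operatorname{ran}\widetilde TY^T$ are orthogonal complements for the form $\widetilde T^{-1}$. For $Y$ of full rank, the law of inertia gives
$$Y\widetilde TY^T>0\iff c_\nu<0.\tag{8.1}$$
By interlacing, $c_{\nu+1}\ge c$.

### 8.1 A smoothed count

The function
$$\theta(t)=\frac12+\frac1\pi\big(2\arctan t-\arctan(t/2)\big)$$
increases from $0$ to $1$, with tails $O(|t|^{-3})$. Put $\eta'=N^{-2/3-\omega}$ and $\eta=N^{-2/3-3\omega}$. For $|E|\le\eta'$, let
$$\mathcal S(E)=\nu-\sum_j\big(1-\theta((c_j-E)/\eta)\big).$$

If $|z|\le N^{-2/3}$ and $\operatorname{Im}z\ge\eta$, functional calculus gives
$$|G_q(z)-G_q(z_q)|\le CN^{5\omega}\operatorname{Im}G_q(z_q).\tag{8.2}$$
Also, by Lemma 5, with high probability
$$\eta'\operatorname{Im}\operatorname{tr}G_q(E+i\eta')\le C\psi^2\operatorname{Im}\operatorname{tr}G_q(z_q)\le CN^{3\omega}.$$

Consequently, $c_\nu\le E-\eta'$ implies $\mathcal S(E)\le C(\eta/\eta')^3N^{3\omega}=o(1)$. On the other hand, $c_\nu\ge E$ implies $\mathcal S(E)\ge1/2-o(1)$. Take a smooth $F:\mathbb R\to[0,1]$ equal to one below $1/5$ and zero above $2/5$. Then
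$$\mathbb P(c_\nu\le E-\eta')-o(1)\le\mathbb EF(\mathcal S(E))\le\mathbb P(c_\nu<E)+o(1).\tag{8.3}$$

### 8.2 Replacing one row

Put $\rho=N^{-1/3}$. In this subsection all bounds omit factors $N^{C\omega}$. We claim that changing the type of one row changes $\mathbb EF(\mathcal S(E))$ by $O(\rho\phi^3)$.

Condition on the other $q-1$ rows, to which Lemma 5 also applies. Let $R_j$ be their resolvent at $E+ij\eta$, for $j=1,2$. The identity
$$\frac{\det(C_q-z)}{\det(C_{q-1}-z)}=\frac{\mathbf y^TG_{q-1}(z)\mathbf y}{|\operatorname{proj}_{\mathcal V_{q-1}}\mathbf y|^2}$$
and interlacing show that adding $\mathbf y$ increases $\mathcal S(E)$ by
$$\frac1\pi\big(2\arg\mathbf y^TR_1\mathbf y-\arg\mathbf y^TR_2\mathbf y\big),\tag{8.4}$$
with arguments in $(0,\pi)$.

Let $A_1,A_2,A_3$ be real or imaginary parts of the matrices $R_j-R_*$, with $A_1$ an imaginary part. Thus $A_1\ge0$. Lemma 5, (8.2) and the Ward identity give
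$$\|A_l\|_{\max}=O(\phi),\qquad |\operatorname{tr}A_l|+\|A_l\|_F=O(N\rho),\qquad |A_le_\mu|^2=O(N\rho\phi).$$
Set
$$Q_l=\frac{\mathbf y^TA_l\mathbf y}{\operatorname{tr}R_*},\qquad \Theta=\frac{\mathbf y^TR_*\mathbf y}{\operatorname{tr}R_*}-1.$$
Since $\phi^2\le\rho\le\phi$, (5.3) gives $Q_l=O(\rho)$ and $\Theta=O(\phi)$ with high probability.

Expand $F$ and (8.4) to third order in the variables $Q_l/(1+\Theta)$. The remainder is $O(\rho^4)$. The coefficients are bounded and independent of $\mathbf y$, and every nonconstant monomial contains an imaginary part.

In degree one, (7.3) gives, for both row types,
$$\mathbb E\frac{\chi Q_1}{1+\Theta}=\frac{\operatorname{tr}A_1}{\operatorname{tr}R_*}+O(\rho\phi^3).$$
Up to $O(\rho\phi^3)$, the monomials of degrees two and three equal $Q_1Q_2-2Q_1Q_2\Theta$ and $Q_1Q_2Q_3$.

Passing from a Gaussian row to the other type multiplies the matrix entries by $1+O(\phi^2)$. It also introduces the cumulant terms in (7.1) and (7.2). The effects are as follows.

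- The means of the $Q_l$ change by $O(\phi^3)$. For both types, $\mathbb E\Theta=O(\phi^2)$.
- Covariances involving some $Q_l$ change by $O(\phi^3)$. The covariance of $Q_1$ and $Q_2$ changes by $O(\rho\phi^3)$, because $\sum_\mu|(A_1)_{\mu\mu}|=O(N\rho)$.
- Third cumulants involving $Q_1$ change by $O(\rho\phi^3)$. Indeed, the sums multiplying $\kappa_4$, $\kappa_6$ and $\kappa_3^2$ in (7.2) are $O(N^2\rho^2)$, $O(N\rho)$ and $O(N^2\rho)$ respectively.

Expressing moments through cumulants proves the claim.

Since $N\rho\phi^3=N^{-4/75}$, replacing all rows changes $\mathbb EF(\mathcal S(E))$ by $o(1)$. Finally, (8.1) applied to $(\widetilde T^{-1}-E)^{-1}$ describes the event $c_\nu<E$. That matrix is regular, with capacity $\mathfrak c(\widetilde T)+O(N|E|)$. Use (8.3) at $E=0$ and $E=\eta'$, together with Lemma 3(2). This proves Proposition 7.1. ∎

## 9 Proof of Theorem 2.2

Put
$$\vartheta=\phi^2+N\,\mathbb E\min\{\xi^2/N,\xi^4/N^2\}.$$
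The tail assumption gives $\vartheta=o(N^{-1/3})$, and clearly $\vartheta\ge N^{-1/2}$.

Let $\mathbb E^\circ$ denote expectation for a row of i.i.d. copies of $\xi^\circ$. Let $\pi_H$ be the probability that a row is heavy. For bounded $\Psi$,
$$\mathbb E[\Psi(\mathbf x)1_{\rm heavy}]=\mathbb E\Psi-(1-\pi_H)\mathbb E^\circ\Psi+O(N^{-10}).\tag{9.1}$$

### 9.1 Expansion for one row

**Lemma 6.** *Let $A_1,\dots,A_l$ be real symmetric matrices of bounded norm, with $l$ fixed. Let $\Psi$ be a function on $\mathbb R^l$ with bounded derivatives up to order four. Put*
$$V=(\mathbf x^TA_j\mathbf x/N)_j,\qquad v_\mu=((A_j)_{\mu\mu})_j,\qquad \bar v=\frac1N\sum_\mu v_\mu,\qquad U=\frac{\xi^2-1}N.$$
*Then*
$$\mathbb E\Psi(V)=\Psi(\bar v)+\sum_\mu\mathbb E\big[\Psi(\bar v+Uv_\mu)-\Psi(\bar v)\big]+o(N^{-2/3})=\Psi(\bar v)+O(\vartheta).$$
*The same holds for standardized light rows, with the corresponding $U$.*

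*Proof.* Let $L_\mu\Psi(u)=\mathbb E\Psi(u+Uv_\mu)-\Psi(u)$. We have $\mathbb EU=0$ and $\mathbb E\min\{|U|,U^2\}\le C\vartheta/N$. Hence
$$|L_\mu\Psi|\le C\vartheta/N,\qquad |L_\mu L_\nu\Psi|\le C\vartheta^2/N^2.$$
The operators $1+L_\mu$ commute and are contractions in the supremum norm. Moreover,
$$\prod_\mu(1+L_\mu)=1+\sum_\mu L_\mu+\sum_{\mu<\nu}L_\mu L_\nu\prod_{\lambda<\mu}(1+L_\lambda).$$
This proves the expansion for the diagonal part $V^d$ of $V$, with error $O(\vartheta^2)$. It also gives $\mathbb E\min\{1,|V^d-\bar v|^2\}\le C\vartheta$.

The vector $V-V^d$ has mean zero and second moment $O(1/N)$. Therefore
$$\mathbb E[\Psi(V)-\Psi(V^d)]=\mathbb E\big[(\nabla\Psi(V^d)-\nabla\Psi(\bar v))\cdot(V-V^d)\big]+O(1/N)=O\big(\sqrt{\vartheta/N}\big).$$
Both errors are $o(N^{-2/3})$. ∎

When applying the lemma under $\mathbb E^\circ$, we absorb the variance of $\xi^\circ$ into $\Psi$.

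Fix a small $c_0>0$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, zero below $c_0$ and one above $2c_0$. Define
$$\Phi(u,v)=\frac vu\,\varphi\Big(\frac u{\sqrt{1+u^2+v^2}}\Big),\qquad \Phi_R(\mathbf x)=\Phi\Big(\frac{\mathbf x^TR\mathbf x}{\operatorname{tr}R},\frac{\mathbf x^TR^2\mathbf x}{\operatorname{tr}R^2}\Big).$$
By homogeneity, $|\nabla^j\Phi|\le C_j(1+|u|+|v|)^{-j}$. Put
$$J(R)=\mathbb E\Phi_R-1,\qquad J^\circ(R)=\mathbb E^\circ\Phi_R-1,\qquad J_*=J(T_{h_*}),\qquad J_*^\circ=J^\circ(T_{h_*}).$$
By Lemma 6, $J_*$ and $J_*^\circ$ are $O(\vartheta)$.

### 9.2 The centring and the good events

Let $\mathcal E=\{\hat h\le h_*-\epsilon\}$. Passing to subsequences, we may assume $\mathbb P(\mathcal E)\ge c$, since the theorem is trivial when $\mathbb P(\mathcal E)\to0$. In particular, $a\le h_*-\epsilon$.

Put $H_i=H\cap[1,i]$ and $k_i=|H_i|$. Define the decreasing events
$$\mathcal E_i=\big\{k_i\le N^{1-c},\ \ X_{H_i}PX_{H_i}^T\ge n/2,\ \ \gamma_1(X_{H_i})\le h_*-\epsilon/2\big\}.$$
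Lemma 2 gives $\mathbb P(\mathcal E\setminus\mathcal E_p)\to0$.

On $\mathcal E_p$ every heavy row satisfies $\mathbf x^TP\mathbf x\ge n/2$ and $r\le h_*-\epsilon/2$. By (5.3), so does every light row, with high probability. The rows are i.i.d. and $\mathbb P(\mathcal E)\ge c$. Hence one row violates these conditions with probability $O(1/N)$.

When they hold, the cutoff in $\Phi$ equals one. The equation $\Gamma'(h_*)=0$ then gives
$$\Phi_{T_{h_*}}(\mathbf x)-1=\frac{\gamma_+-h_*}{h_*-a}\cdot\frac{r-a}{h_*-r}.$$
Thus $\delta_N=(\gamma_+-h_*)J_*+O(1/N)=O(\vartheta)$.

Take $\gamma=\gamma_++\delta_N+t\sigma n^{-2/3}$. By (5.2) and $N\vartheta^2=o(N^{1/3})$,
$$\mathfrak c(T_\gamma)-p-pJ_*=t\,\varsigma(T_\gamma)+o(N^{1/3}).\tag{9.2}$$

Let $T^i=T_\gamma[H_i]$ and $R_i=R_{T^i}$, and let $s_*$ correspond to $w=h_*$ in (5.1). On $\mathcal E_i$, Lemma 1 shows that $R_i$ is bounded and analytic on a fixed complex disc about $s_*$. The difference $R_i-R_0$ has rank $o(N)$. Therefore $T^i$ is regular, $s_{T^i}=s_*+o(1)$ and $\varsigma(T^i)\sim\varsigma(T_\gamma)$.

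If row $i$ is heavy, then on $\mathcal E_i$ and on a smaller disc,
$$R_i=R_{i-1}-\frac{R_{i-1}\mathbf x_i\mathbf x_i^TR_{i-1}}{\mathbf x_i^TR_{i-1}\mathbf x_i},\qquad |\mathbf x_i^TR_{i-1}\mathbf x_i|\ge c\big(N+|R_{i-1}\mathbf x_i|^2\big).\tag{9.3}$$
To check the inequality at $s_*$, write $R_{i-1}\mathbf x_i=R_0u$, where $u$ is $\mathbf x_i$ minus a combination of earlier heavy rows. Then $\mathbf x_i^TR_{i-1}\mathbf x_i=u^TR_0u\ge c|Pu|^2$, and $|Pu|^2\ge n/2$. The resolvent identity extends the bound to the disc.

### 9.3 Stability of the diagonal

Write $\widehat R_i=R_i(s_{T^i})$.

**Lemma 7.** *Uniformly in $i$,*
$$\mathbb E\,1_{\mathcal E_i}\big(|J(\widehat R_i)-J_*|+|J^\circ(\widehat R_i)-J_*^\circ|\big)=o(N^{-2/3}).$$

*Proof.* For $s$ in a small disc about $s_*$, put
$$S=R_0(s),\qquad s_i=s-k_i/\operatorname{tr}S,\qquad G_i=R_i(s_i).$$
Let $\|\cdot\|_1$ be the trace norm. By (9.3), on $\mathcal E_i$ we have $\|G_i-S-\sum_{j\le i}\Xi_j\|_1\le C$. Here, with $G=G_{j-1}$ and $\mathbf x=\mathbf x_j$,
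$$\Xi_j=1_{\mathcal E_{j-1}}1_{j\in H}\Big[\frac{G^2}{\operatorname{tr}S}-\frac{G\mathbf x\mathbf x^TG}{\mathbf x^TG\mathbf x}\,\varphi\Big(\frac{|\mathbf x^TG\mathbf x|^2}{N^2+|G\mathbf x|^4}\Big)\Big].$$

Note that $\|\Xi_j\|_1\le C$. For $\|D\|\le1$, apply (9.1) and Lemma 6 to the real and imaginary parts of $\mathbf x^TG\mathbf x$, $|G\mathbf x|^2$ and $\mathbf x^TGDG\mathbf x$. The last form is bounded in modulus by the second, so the function involved extends to one with bounded derivatives. Taking the supremum over $D$ gives
$$\|\mathbb E_{j-1}\Xi_j\|_1\le C\big(\vartheta+1_{\mathcal E_{j-1}}N^{-1}|\operatorname{tr}(G_{j-1}-S)|\big).$$

Let $M_i$ be the martingale part of $\sum_{j\le i}\Xi_j$. For deterministic $D$ with $\|D\|\le1$, bounded increments give the first estimate below. Gronwall's inequality then gives the second:
$$\mathbb E|\operatorname{tr}DM_i|\le C\sqrt N\le CN\vartheta,\qquad \mathbb E\,1_{\mathcal E_i}\|G_i-S-M_i\|_1\le CN\vartheta.\tag{9.4}$$

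Put $p_\mu=P_{\mu\mu}$. We omit indices with $p_\mu=0$, at which all the diagonal entries below vanish. We claim that
$$\mathbb E\sum_\mu|(M_i)_{\mu\mu}|^2/p_\mu\le CN\vartheta.\tag{9.5}$$
Since $G=PGP$, we have $|Ge_\mu|^2\le Cp_\mu$ and $|(G\mathbf x)_\mu|^2\le p_\mu|G\mathbf x|^2$. Hence $\sum_\mu|(\Xi_j)_{\mu\mu}|^2/p_\mu\le C$. We use this bound when $|\mathbf x|_\infty>\sqrt N$, an event of probability at most $\vartheta$.

Otherwise, let $\hat{\mathbf x}$ be $\mathbf x$ with its entries of modulus above $\sqrt N$ set to zero. The same sum is at most
$$\frac CN+\frac C{N^2}\sum_\mu|(G\hat{\mathbf x})_\mu|^4/p_\mu.$$
The entries of $\hat{\mathbf x}$ have means $O(N^{-1/2})$ and fourth moments at most $N\vartheta$. Thus $\mathbb E_{j-1}|(G\hat{\mathbf x})_\mu|^4\le CN\vartheta p_\mu^2$. Summing over $j$ proves (9.5).

Now differentiate at $s=s_*$ by Cauchy's formula. The derivative of $S-G_i$ is
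$$\dot s_iG_i^2-S^2,\qquad \dot s_i=1-\frac{k_i\operatorname{tr}S^2}{(\operatorname{tr}S)^2}=1+o(1).$$
It therefore has a decomposition satisfying (9.4) and (9.5) too. Moreover,
$$\dot s_if'_{T^i}(s_i)=f'_{T^0}(s_*)+\dot s_i\operatorname{tr}(G_i-S)-s_i\operatorname{tr}(\dot s_iG_i^2-S^2),$$
and $f'_{T^0}(s_*)=O(N\vartheta)$. Hence $\mathbb E1_{\mathcal E_i}|s_{T^i}-s_i|\le C\vartheta$.

Set
$$v_\mu(R)=N\Big(\frac{R_{\mu\mu}}{\operatorname{tr}R},\frac{(R^2)_{\mu\mu}}{\operatorname{tr}R^2}\Big),\qquad v_\mu^*=v_\mu(T_{h_*}),\qquad d_\mu=v_\mu(\widehat R_i)-v_\mu^*.$$
At $s_*$, the matrix $S$ is a multiple of $T_{h_*}$. On $\mathcal E_i$, the vector $(d_\mu)$ is thus a sum of two parts. One has expected $\ell^1$ norm $O(N\vartheta)$, and the other obeys the martingale estimates above. For deterministic bounded vectors $b_\mu$, it follows that
$$\mathbb E\,1_{\mathcal E_i}\Big(\Big|\sum_\mu b_\mu\cdot d_\mu\Big|+\sum_\mu\min\{|d_\mu|,|d_\mu|^2/p_\mu\}\Big)\le CN\vartheta.\tag{9.6}$$

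By Lemma 6, $J(R)=N^{-1}\sum_\mu g(v_\mu(R))+o(N^{-2/3})$, where
$$g(v)=N\,\mathbb E\big[\Phi((1,1)+Uv)-1\big].$$
On bounded sets,
$$|\nabla g(v)|\le C\vartheta,\qquad |\nabla^2g(v)|\le CN\,\mathbb E\frac{U^2}{1+|Uv|}\le\frac{C\vartheta}{|v|}.$$
Since $T_{h_*}^2\ge cP$, we have $|v_\mu^*|\ge cp_\mu$. The remainder after linearizing $g$ at $v_\mu^*$ is therefore at most $C\vartheta\min\{|d_\mu|,|d_\mu|^2/p_\mu\}$. By (9.6), the total error is $O(\vartheta^2)+o(N^{-2/3})$. The proof for $J^\circ$ is identical. ∎

### 9.4 The remaining capacity

Work on $\mathcal E_p$. By (9.3), a heavy row changes $f$ by $-s\,\mathbf x^TR^2\mathbf x/\mathbf x^TR\mathbf x$, a function with bounded derivative. At the maximizer, $s=\operatorname{tr}R/\operatorname{tr}R^2$. Since $-f''\asymp N$,
$$\mathfrak c(T^i)=\mathfrak c(T^{i-1})-1_{i\in H}\Phi_{\widehat R_{i-1}}(\mathbf x_i)+O(1/N).$$

The martingale part of $\sum_i1_{\mathcal E_{i-1}}1_{i\in H}(\Phi_{\widehat R_{i-1}}(\mathbf x_i)-1)$ has variance $O(N\vartheta)=o(N^{2/3})$. This follows from Lemma 6 applied to $(\Phi-1)^2$. By (9.1) and Lemma 7,
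$$\mathfrak c(T^p)=\mathfrak c(T_\gamma)-|H|-pJ_*+p(1-\pi_H)J_*^\circ+o_P(N^{1/3}).\tag{9.7}$$

Let $R=\widehat R_p$, $W=W(R)$ and $\widetilde T=W^{1/2}T^pW^{1/2}$. Expand $f_{\widetilde T}(s)=N-\operatorname{tr}(I+sWT^p)^{-1}$ and use $\operatorname{tr}(W-I)R=0$. This gives
$$\mathfrak c(\widetilde T)=\mathfrak c(T^p)-\mathfrak c(T^p)\frac{\operatorname{tr}(W-I)R^2}{\operatorname{tr}R^2}+O(N\phi^4).$$
By Lemma 4, the fraction differs from $J^\circ(R)$ by $\prec\phi^3$. Equations (9.2) and (9.7) give $\mathfrak c(T^p)=p(1-\pi_H)+O_P(N\vartheta)$. By Lemma 7, this correction cancels the term containing $J_*^\circ$ in (9.7). Hence, with $q=p-|H|$,
$$\mathfrak c(\widetilde T)-q=t\,\varsigma(\widetilde T)+o_P(N^{1/3}).$$

Lemma 1 and Proposition 7.1 now give
$$1_{\mathcal E_p}\big(\mathbb P(\gamma_1<\gamma\mid H,X_H)-F_1(t)\big)\to0\quad\text{in probability}.$$
The event $\mathcal E$ is determined by $(H,X_H)$. Integrating over it and using the continuity of $F_1$ proves Theorem 2.2. ∎

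## 10 Proof of Theorem 3.1

**Step 1: absence of outliers.** Assume (a) and $\mathrm{Tail}(2+2/k)$. We show that $\mathbb P(\hat h\le h_*-\epsilon)\to1$ for some $\epsilon>0$.

By Lemma 2, we may raise the threshold in $B$ to a level $o(\sqrt N)$ at which each column is nonzero with probability $\varrho=o(N^{-1/k})$. Let $J$ be the set of nonzero columns. It contains each index independently. A vector $u$ supported on $J$ satisfies $u^TPu\ge(1-|J|/N)|u|^2$. Therefore
$$\hat h\le\max\{a,h(J)\}+o_P(1).$$

Fix $\delta>0$ and put $b=1/(4k)$. Split the off-diagonal entries of $P_1$ into three classes by modulus. We use that each row of $P_1$ has Euclidean norm at most one.

*Entries above $\delta$* form a graph of degree at most $\delta^{-2}$. It has $O(N)$ connected sets of size $k$. With probability tending to one, its components within $J$ have size less than $k$. Together with the diagonal, these entries contribute norm at most $\max_{|S|<k}h(S)+k\delta$.

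*Entries in $(N^{-b},\delta]$* form a graph of degree at most $N^{2b}$. Since $N(N^{2b}\varrho)^{3k}\to0$, with probability tending to one no index has $3k$ neighbours in $J$. These entries contribute at most $3k\delta$.

*The remaining entries* form a symmetric matrix $M$ with zero diagonal and $\|M\|\le2+N^b$. Tropp's inequality for random principal submatrices [18] gives
$$\mathbb E\|M_{J\times J}\|\le C\Big(\|M\|_{\max}\log N+\sqrt{\varrho\log N}\max_\mu|Me_\mu|+\varrho\|M\|\Big)\to0.$$
Taking $\delta$ small proves the claim.

**Step 2: presence of outliers.** Assume (b), and suppose that $t_j^{2+2/k}\mathbb P(|\xi|>t_j)\ge c$ along some $t_j\to\infty$. Fix a large $L$ and choose $N$ with $L\sqrt N\le t_j\le CL\sqrt N$.

Each column contains an entry of modulus above $L\sqrt N$ with probability at least $c_LN^{-1/k}$. With probability bounded below, one of the disjoint sets $S$ in (b) has such an entry in every column.

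Given the multiset of entries in each column, their positions are independent uniform permutations. Since $B$ has $o_P(N)$ nonzero entries, the chosen $k$ entries are alone in their rows of $B$, except with probability $o(1)$. There is then a $v$ with $|v|^2\le1/(L^2N)$ for which $B^Tv$ is a unit top eigenvector of $(P_1)_{S\times S}$. Thus
$$\hat h\ge\frac{h(S)}{1+L^{-2}}\ge h_*+c'.$$
Steps 1 and 2, with Theorem 2.1, prove part 1.

**Step 3: the size of the correction.** Exchangeability gives $\mathbb Er=a$. For $\epsilon\le h_*-a$, it follows that
$$\delta_N\asymp\mathbb E\Big[(r-a)\Big(\frac1{\max\{h_*-r,\epsilon/2\}}-\frac1{h_*-a}\Big)\Big]\asymp\operatorname{Var}r.$$

Put $d_\mu=(P_1)_{\mu\mu}-n_1/N$ and $w_\mu=x_\mu^2/|\mathbf x|^2$, with $w_\mu=1/N$ if $\mathbf x=0$. The off-diagonal part of $\mathbf x^T(P_1-aP)\mathbf x$ has second moment $O(N)$. The nonnegative variable $|\mathbf x|^2-\mathbf x^TP\mathbf x$ has mean one, and $\mathbb P(|\mathbf x|^2<N/2)\le e^{-cN}$. Hence
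$$\mathbb E\Big|r-a-\sum_\mu d_\mu w_\mu\Big|^2\le C/N.$$

Using exchangeability again,
$$\mathbb E\Big(\sum_\mu d_\mu w_\mu\Big)^2=\frac{N\Delta_N}{N-1}\Big(N\,\mathbb Ew_1^2-\frac1N\Big).$$
The sum $\sum_{\mu>1}x_\mu^2$ exceeds $N/2$ except with exponentially small probability, and is at most $2N$ with probability at least $1/2$. Thus $\mathbb Ew_1^2\asymp\mathbb E\min\{1,\xi^4/N^2\}$. We conclude that
$$\delta_N+N^{-1}\asymp\Delta_NN\,\mathbb E\min\{1,\xi^4/N^2\}+N^{-1}.\tag{10.1}$$
In particular $\delta_N\to0$, and $N^{2/3}\delta_N\to0$ is equivalent to (3.1).

Either limit law in parts 2 and 3 forces $\gamma_1-\gamma_+\to0$, and hence $\mathrm{Tail}(2+2/k)$ by part 1. Conversely, for $k\le3$ this tail condition implies $\mathrm{Tail}(8/3)$. Step 1 and Theorem 2.2 then give the corrected limit, and (10.1) determines when the correction can be dropped. The last assertion follows in the same way, since Step 1 does not use (b). ∎
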